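# When Can We Find the Worst Environment? The Exact Complexity of Causal Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal minimax learning ranks predictors by their risk in the worst environment that changes to a known set of mechanisms can produce. Current methods search for this environment numerically, and it has not been known on which causal graphs such a search can be efficient. We answer this question for every directed acyclic graph $G$, by defining a graphical index $\kappa(G)\in\{1,2,\dots\}\cup\{\infty\}$. If $\kappa$ is finite, the worst-case risk on an instance of size $N$ can be approximated to any fixed accuracy in time $\exp(O((\log N)^\kappa))$. For $\kappa=1$ it can be computed exactly in polynomial time. For finite $\kappa\ge2$ the exponent is optimal under the Exponential Time Hypothesis, and for $\kappa=\infty$ approximation is NP-hard. Every positive integer occurs, so causal graphs form an infinite hierarchy between polynomial time and NP-hardness. Our algorithm also finds a near-optimal stable subset and a near-minimax predictor among all functions. For these two tasks we prove matching lower bounds on broad classes of anticausal graphs.

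## 1 Introduction

A predictor that works in one environment may fail in another, because some of the mechanisms generating its inputs have changed. A causal graph lets us specify which mechanisms are *stable* and which are *mutable*. The natural guarantee is then the *worst-case risk* over all changes of the mutable ones.

For example, suppose that hospitals choose an imaging protocol from a patient's body measurements, and a medication from the patient's genotype. Both rules vary between hospitals, and both affect the image from which a disease is predicted. To certify a predictor, we must find the most harmful *pair* of rules. The two rules use different information but act on the same prediction, so they cannot be optimized separately.

Liu et al. (2023) showed that this optimization matters even among invariant predictors: transferring all stable information can be worse than transferring part of it. They expressed the worst-case risk as a maximum over intervention functions, trained neural networks to find the maximum, and reduced the number of stable subsets to be compared. Their complexity analysis counts these subsets. It leaves open the cost of each comparison: *on which graphs can the worst environment be found, and how quickly?*

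We give a complete answer for finite alphabets. Two graphical conditions locate the boundary of NP-hardness. When they hold, the complexity is determined by the largest binary tree of a certain kind that can be built from the parent sets of the mutable variables. In the example, the cost is $\exp((\log N)^{2\pm o(1)})$ if body measurements and genotype are separate roots. An edge between them makes the problem NP-hard. If the medication may also depend on the body measurements, the problem is polynomial.

**Contributions.**

1. We determine the complexity of approximating the worst-case risk on **every** DAG, including the exact quasi-polynomial exponent (Thm. 4.3).
2. We show that every positive integer is the exponent of some graph (Prop. 4.4).
3. We obtain the same running time for subset selection and for unrestricted minimax prediction, with matching lower bounds under explicit graphical hypotheses (Thm. 5.1).

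## 2 Related work

**Causal minimax prediction.** Worst-case guarantees for invariant predictors were developed by Rojas-Carulla et al. (2018), Subbaswamy et al. (2019; 2022) and Liu et al. (2023). Kühne et al. (2026) recently gave further sufficient conditions for optimality. Jalaldoust et al. (2024) optimize worst-case bounds with neural causal models. Closest to our question, Wang et al. (2021) relate interventional robustness to MAP inference and compute upper and lower bounds on it. Their hardness result lets the graph grow with the input. **In contrast**, we classify each graph separately.

**Team decision problems.** The mutable variables act as a team with a common payoff. Such problems are NP-hard in general (Papadimitriou & Tsitsiklis, 1986; Koller & Megiddo, 1992), even at low treewidth (Mauá et al., 2012). Our first condition is the partial nestedness of Ho & Chu (1972). Our second leads to the lattice independence models of Andersson & Perlman (1993). We also use a change of measure in the style of Witsenhausen (1988).

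**Free games.** For players with independent, disjoint questions, Aaronson et al. (2014) gave an $N^{O(\log N)}$ approximation algorithm and a nearly matching lower bound; see also Brandão & Harrow (2013) and Golowich (2026). These games lie at level two of our hierarchy, and our algorithm starts from their idea of best-responding to a sample. Our lower bound combines proofs of proximity with a row–column test in the spirit of Babai et al. (1991). The new ingredients are the tree index and the two recursions, one algorithmic and one for hardness, that meet at it.

## 3 Preliminary

We use the model of Liu et al. (2023) with finite alphabets. Let $G$ be a DAG over a target $Y\in\{0,1\}$ and covariates $\mathbf X=(X_i)_{i\in S\cup M}\in\mathcal X$. Here $S$ is the stable set and $M$ the mutable set, and we identify a covariate with its index. An environment $e$ has distribution

$$P^e(\mathbf X,Y)=P(Y\mid \mathbf{Pa}(Y))\prod_{i\in S}P(X_i\mid \mathbf{Pa}(X_i))\prod_{m\in M}P^e(X_m\mid \mathbf{Pa}(X_m)),$$

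where the mutable factors are arbitrary. The worst-case risk of $f:\mathcal X\to[0,1]$ is

$$\mathcal R(f)=\max_e\ \mathbb E_{P^e}[(Y-f(\mathbf X))^2].$$

The expectation is linear in each mutable factor. The maximum is therefore attained by a *policy* $h$, which sets $X_m=h_m(\mathbf{Pa}(X_m))$ deterministically (cf. Liu et al., 2023, Thm. 4.8). The stable predictor of $S'\subseteq S$ is $f_{S'}(\boldsymbol x)=\mathbb E[Y\mid \boldsymbol x_{S'},do(\boldsymbol x_M)]$, defined arbitrarily on null events.

**Assumption 3.1 (Input model).** The graph and its mutable set are fixed. The input consists of the alphabets and of rational tables for the stable factors, and for $f$ when a predictor is given. Its size $N$ is its bit length plus $|\mathcal X|$.

For a fixed accuracy $\varepsilon>0$, we consider three tasks.

- **Risk:** given $f$, find a policy under which its risk is at least $\mathcal R(f)-\varepsilon$.
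- **Subset:** find $S'\subseteq S$ that minimizes $\mathcal R(f_{S'})$ up to $\varepsilon$.
- **Minimax:** find $f$ that minimizes $\mathcal R(f)$ over all predictors up to $\varepsilon$.

The risk under a given policy is computable in polynomial time, so solving Risk also estimates $\mathcal R(f)$. Hidden constants may depend on $G$ and $\varepsilon$. We use the Exponential Time Hypothesis (ETH) in the form that 3SAT with $n$ clauses has no deterministic $2^{o(n)}$-time algorithm (Impagliazzo et al., 2001).

## 4 Complexity analysis for the worst-case risk

In this section, we define the index and state the classification. Let $G_{\mathbf X}$ be the subgraph induced by the covariates, and $H$ the subgraph induced by the stable covariates. Neither contains $Y$. For $m\in M$, let $I_m\subseteq S$ be the set of stable covariates that are parents of $X_m$.

**Definition 4.1 (Graphical conditions).** The following are required for all $m,m'\in M$.

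- **(C1)** If $m$ is an ancestor of $m'$ in $G_{\mathbf X}$, then $I_m\subseteq I_{m'}$.
- **(C2)** The set $I_m\cap I_{m'}$ $d$-separates $I_m\setminus I_{m'}$ from $I_{m'}\setminus I_m$ in $H$.

Condition (C1) prevents a mutable variable from relaying private covariates to another. Condition (C2) makes private observations independent given shared ones.

**Definition 4.2 (Index).** Let $D\subseteq S$ and $q\in S\setminus D$, and write $D+q$ for $D\cup\{q\}$. A *$(D;q)$-tree* is either

- a leaf, labelled by some $m\in M$ with $D\subseteq I_m$ and $q\notin I_m$; or
- a root, labelled by some $r\in S\setminus(D+q)$, whose two subtrees are a $(D+q;r)$-tree and a $(D+r;q)$-tree.

Let $c(D;q)$ be the largest number of leaves of such a tree, or $-\infty$ if there is none. If (C1) and (C2) hold, set $\kappa(G)=\max\{1,\max_q c(\emptyset;q)\}$. Otherwise set $\kappa(G)=\infty$.

The definition computes $c$ recursively. Since a $(D';q)$-tree is a $(D;q)$-tree whenever $D\subseteq D'$, we have

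$$c(D;q)\ge c(D';q)\quad(D\subseteq D'),\qquad c(D;q)\ge c(D+q;r)+c(D+r;q).\tag{1}$$

**Theorem 4.3 (Classification).** *Fix any $G$, and let $\kappa=\kappa(G)$.*

1. *If $\kappa<\infty$, then for every $\varepsilon>0$, Risk is solvable deterministically in time $\exp(O((\log N)^\kappa))$. If $\kappa=1$, it is solvable exactly in polynomial time.*
2. *If $2\le\kappa<\infty$, there is $\gamma>0$ such that, under ETH, no algorithm distinguishes $\mathcal R(f)=1$ from $\mathcal R(f)\le1-\gamma$ in time $\exp(O((\log N)^{\kappa-\eta}))$, for any $\eta>0$.*
3. *If $\kappa=\infty$, distinguishing these two cases is NP-hard for some $\gamma>0$.*

To understand the exponent, note that one mutable variable carries $O(\log N)$ bits. A tree with $k$ leaves lets the mutable variables jointly commit to about $(\log N)^k$ bits, which the predictor can spot-check. The algorithm shows that they can do essentially no more.

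**Proposition 4.4 (All levels occur).** *Under (C1) and (C2), $\kappa=1$ if and only if the sets $I_m$ form a chain under inclusion. For every $k\ge1$, some graph with $k$ mutable variables has $\kappa=k$.*

**Example 4.5.** Let $X_1,X_2,X_3$ be stable roots, and let the mutable variables have the following covariate parents.

| Parent sets | $\kappa$ |
|---|---|
| $\{1\},\{1,2\}$ | 1 |
| $\{1\},\{2\}$ | 2 |
| $\{1,2\},\{1,3\},\{2\}$ | 3 |
| $\{1,2\},\{1,3\},\{2,3\}$ | 4 |

Adding $X_1\to X_2$ in the second row violates (C2). The chain $X_1\to X_m\to X_{m'}$ violates (C1), but adding $X_1\to X_{m'}$ gives $\kappa=1$. Thus two mutable variables already suffice for NP-hardness, and allowing more shifts can make the problem easier.

**Remark 4.6 (Scope).** The algorithm works for any loss table with values in $[0,1]$. For such losses, a target with a growing alphabet is covered by counting it as a stable covariate. The hard predictors read only the mutable variables and their parents, so other stable covariates may be hidden from the predictor.

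## 5 Searching for the minimax predictor

Alg. 1 outlines the method behind Thm. 4.3(1); Appx. A gives the details. Its main feature is that different sources of randomness are sampled at different rates, prescribed by $c$.

> **Algorithm 1: Worst-environment search.**
>
> 1. Rewrite the instance as a game with independent sources. Treat each player's strategy as an unknown function.
> 2. While unknown functions remain, choose a largest set $D$ of arguments among them.
>    - Draw $O((\log N)^{c(D;q)})$ samples of each required source $q\notin D$.
>    - Replace the unknown functions of $D$ by a best response to these samples.
>    - Treat the values needed for this response as new unknown functions, of proper subsets of $D$.
> 3. Enumerate all possible samples, and return the best resulting policy.

We now turn to learning. Call a stable child of $Y$ a *readout* if its parents include all mutable variables and all the sets $I_m$. An image generated from the label and all other attributes is an example. Appending a readout as a sink does not change $\kappa$.

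**Theorem 5.1 (Learning).**

1. *On every graph with $\kappa<\infty$, Subset and Minimax are solvable in time $\exp(O((\log N)^\kappa))$.*
2. *Suppose that $G$ has a readout and $Y$ has a mutable child. For some $\varepsilon>0$, Subset is NP-hard if $\kappa=\infty$, and obeys the ETH lower bound of Thm. 4.3(2) if $2\le\kappa<\infty$.*
3. *If, in addition, some mutable child of $Y$ has no other parent, the same lower bounds hold for Minimax.*

**Remark 5.2.** If $Y$ has no mutable child, the whole stable set is optimal (Liu et al., 2023, Thm. 4.1). Hence Thm. 5.1 classifies subset selection on all graphs with a readout. On other graphs, learning can be easier than evaluating the risk, and we claim only the upper bound.

## 6 Conclusion

One graphical index determines the cost of finding the worst environment, and it takes every value from one to infinity. It identifies the graphs on which causal robustness can be certified in polynomial time, and the best possible exponent on the others, subject to standard complexity assumptions. Our analysis assumes a fixed graph and known stable mechanisms. Controlling the constants as the graph grows, and classifying the two learning tasks on all graphs, remain open.

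# Appendix

## A Upper bounds

### A.1 Reduction to independent sources

A *source game* has independent finite random variables $(\omega_i)_{i\in\Omega}$ and a set $F_m\subseteq\Omega$ for each player $m$. Player $m$ answers as a function of $\omega_{F_m}$. The payoff depends on all sources and answers, and the value is the largest expected payoff.

The *type* of a covariate $j\in O:=\bigcup_m I_m$ is $\{m:j\in I_m\}$. Partition $O$ by type into blocks $Z_1,Z_2,\dots$, whose types $T_1,T_2,\dots$ have non-increasing size.

**Lemma A.1.** *Under (C1) and (C2), one can construct in polynomial time a source game of value $\mathcal R(f)$. It has one source per block, sets $F_m=\{i:m\in T_i\}$, and payoffs in $[0,2^{|S|+1}]$. Any strategy can be converted in polynomial time into a policy whose risk is at least its expected payoff.*

*Proof.* **Step 1: removing $Y$.** Write $z=\boldsymbol x_S$. Let player $m$ choose a pair $a_m\in\mathcal X_m^2$ as a function of $z_{I_m}$. Decode the pairs in topological order into vectors $x_M^0,x_M^1$, as follows. The value $x_m^0$ is the first entry of $a_m$. The value $x_m^1$ is the second entry if $Y$ is a parent of $m$, or if some mutable parent $m'$ has $x_{m'}^0\ne x_{m'}^1$. Otherwise $x_m^1=x_m^0$.

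A policy determines the mutable values from $(z,y)$. By (C1) and induction, the two values of $X_m$ depend on $z$ only through $z_{I_m}$, and decoding leaves this pair unchanged. Conversely, given a strategy, define $h_m$ to output $x_m^y$ at the parent configuration determined by $(z,y,x_M^y)$. This is well defined: the decoded values of $m$ and its mutable parents depend only on $z_{I_m}$, and $x_m^0=x_m^1$ whenever the two configurations coincide.

Let $p_i^y$ and $p_Y^y$ be the stable factors evaluated at $(z,y,x_M^y)$. With $0/0=0$, put

$$\bar p_i=\frac{p_i^0+p_i^1}2,\qquad P_a(z)=\prod_{i\in S}\bar p_i,\qquad u(z,a)=\sum_y p_Y^y\,(y-f(z,x_M^y))^2\prod_{i\in S}\frac{p_i^y}{\bar p_i}.$$

The risk equals $\sum_zP_{a(z)}(z)\,u(z,a(z))$, and $0\le u\le2^{|S|+1}$. For fixed $a$, the distribution $P_a$ is Markov to $H$. Its factor $\bar p_i$ depends on $a_m$ only if $m$ is an ancestor of $i$ in $G_{\mathbf X}$. Since strategies read only $z_O$, we may replace $u$ by its conditional mean $\bar u(z_O,a)$ under $P_a$.

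**Step 2: factorizing by blocks.** We first extend (C2) to all sets obtained from the $I_m$ by unions and intersections. Take a centred, nondegenerate Gaussian vector that is Markov and faithful to $H$ (Spirtes et al., 2000). Let $\Pi_A$ be the orthogonal projection onto the span of its coordinates in $A$. Then $A\cap B$ $d$-separates $A\setminus B$ from $B\setminus A$ exactly when $\Pi_A\Pi_B=\Pi_{A\cap B}$, that is, when $\Pi_A$ and $\Pi_B$ commute. In that case $\Pi_{A\cup B}=\Pi_A+\Pi_B-\Pi_A\Pi_B$. So all the sets in question have projections in the commutative algebra generated by the $\Pi_{I_m}$, which proves the extension.

Put $J_i=\bigcap_{m\in T_i}I_m$ and $J_i^-=J_i\setminus Z_i$. Each block $Z_j\subseteq J_i^-$ has a strictly larger type, so $j<i$ and $J_j\subseteq J_i^-$. Applying the extension to $J_i$ and $\bigcup_{j<i}J_j=\bigcup_{j<i}Z_j$ gives

$$P_a(z_O)=\prod_i\phi_i(z_{Z_i}\mid z_{J_i^-},a_{M_i}).$$

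Here $M_i$ is the set of mutable ancestors of $J_i$ in $G_{\mathbf X}$. The kernel $\phi_i$ is computed from the marginal of $J_i$, and is taken uniform on null conditions. Every $m\in M_i$ is a proper ancestor of every member of $T_i$. Hence $m\notin T_i$, and (C1) gives $I_m\subseteq J_i^-$.

**Step 3: introducing sources.** Generate each $z_{Z_i}$ by inverting the distribution function of $\phi_i$ at an independent uniform point of $[0,1]$. The breakpoints, over all conditions, cut $[0,1]$ into polynomially many cells. Let $\omega_i$ be the cell containing the point. This defines $z(\omega,a)$, and the payoff is $\bar u(z(\omega,a),a)$.

Take a strategy $a_m(z_{I_m})$. By induction, $z_{Z_i}$ is determined by the sources of the blocks in $J_i$. Player $m$ can therefore compute $z_{I_m}$ from $\omega_{F_m}$, and the source game attains the same payoff.

Conversely, take a source strategy $\tilde a$. For each $i$ and each value of $(z_{J_i},a_{M_i})$, independently draw a table entry $\xi_i(z_{J_i},a_{M_i})$ from the law of $\omega_i$ conditioned on producing $z_{Z_i}$. If this is impossible, use any entry. Define recursively

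$$\hat\omega_i(z)=\xi_i\big(z_{J_i},\tilde a_{M_i}(\hat\omega(z))\big).$$

This depends only on $z_{J_i}$, so $\tilde a_m(\hat\omega(z))$ depends only on $z_{I_m}$. By Bayes' rule in each block,

$$\Pr\nolimits_\xi[\hat\omega(z)=\omega]\;P_{\tilde a(\omega)}(z_O)=\Pr[\omega]\;\mathbf 1\{z_O=z(\omega,\tilde a(\omega))\}.$$

Thus the new strategy has, on average over $\xi$, the payoff of $\tilde a$. That average is a sum of polynomially many terms, each reading one entry per table. Fixing the entries by the method of conditional expectations completes the proof. ∎

### A.2 Proof of Thm. 4.3(1): The elimination algorithm

Use Lemma A.1, and rescale the payoff to $[0,1]$. Define $c$ on sources by using $F_m$ in place of $I_m$. Choosing one covariate per block shows that $c\le\kappa$ still holds. Put $b=\lceil\log_2N\rceil$.

**Schemes.** A *scheme* is a rooted tree in which each node $\alpha$ has a *scope* $A_\alpha\subseteq\Omega$, contained in its parent's scope. The root has scope $\Omega$ and outputs the payoff. Every other node outputs $\ell_\alpha$ bits. There are two kinds of nodes.

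- A *free node* is a leaf whose output is an unspecified function of $\omega_{A_\alpha}$.
- A *gate* is a specified function of $\omega_{A_\alpha}$ and its children's outputs.

The children of the root are the players, with scopes $F_m$. Any choice of the free functions therefore gives a legal strategy. The value of a scheme is the best payoff of such a choice.

Initially all players are free, with $O(b)$ output bits. We maintain the following invariant.

> **(I)** Each non-root node has $\ell_\alpha=O(b^\kappa)$. If $q$ lies in its parent's scope but not in $A_\alpha$, then $c(A_\alpha;q)\ge1$ and $\ell_\alpha=O(b^{c(A_\alpha;q)})$.

It holds initially by the leaf case of Def. 4.2.

**One elimination.** Let $D$ be a scope of largest cardinality among the free nodes. Let $\Lambda$ be the set of free nodes with scope $D$, and $U$ the set of all nodes whose scope contains $D$. Then $U$ is closed under taking ancestors, and its free nodes are exactly $\Lambda$. Let $\mathcal B$ consist of the nodes outside $U$ whose parents are in $U$, and put

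$$Q=\bigcup_{\beta\in\mathcal B}(A_\beta\setminus D).$$

The payoff is a known function $\Phi(\omega,\lambda,(y_\beta)_{\beta\in\mathcal B})$ of the sources, the joint output $\lambda$ of $\Lambda$, and the outputs $y_\beta$. The latter do not depend on $\lambda$. We need two bounds.

First, take a nonempty $Q'\subseteq\Omega\setminus D$ and a node of $\Lambda$. Let $\alpha$ be its highest ancestor, possibly itself, whose scope avoids $Q'$. The scope of its parent contains some $q\in Q'$, and $A_\alpha\supseteq D$. By (I) and (1),

$$c(D;q)\ge1\quad\text{and}\quad\ell_\alpha=O(b^{c(D;q)})\qquad\text{for this }q\in Q'.\tag{2}$$

Taking singletons shows that $c(D;q)\ge1$ for all $q\notin D$.

Second, take $\beta\in\mathcal B$, $q\in A_\beta\setminus D$ and $r\in D\setminus A_\beta$. Such an $r$ always exists, and $c(A_\beta;r)\ge1$ by (I). With $E=A_\beta\cap D$, (1) gives

$$c(E;r)\ge c(E+r;q)+c(E+q;r)\ge c(D;q)+c(A_\beta;r).\tag{3}$$

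In particular, $1\le c(D;q)\le\kappa-1$ for every $q\in Q$.

**Sampling.** Order $Q$ as $q_1,\dots,q_s$ with $c(D;q_i)$ non-decreasing. For a large constant integer $K$, set $t_0=1$ and $t_i=Kb^{c(D;q_i)}$. Then $t_{i-1}$ divides $t_i$. Draw $t_i$ independent samples of each $\omega_{q_i}$, and let $\omega^j_{q_i}$ denote sample number $j\bmod t_i$.

For the analysis, fix optimal free functions, and put $g(\omega,\lambda)=\Phi(\omega,\lambda,(y_\beta(\omega_{A_\beta}))_\beta)$. For $0\le i\le s$, define

$$V_i(\omega_D,\lambda)=\frac1{t_i}\sum_{j=0}^{t_i-1}\mathbb E\,g(\omega_D,\omega^j_{q_1},\dots,\omega^j_{q_i},\,\cdot\,,\lambda),$$

where the expectation is over the remaining sources. Thus $V_0$ is the true conditional payoff. We claim that, for each $\omega_D$ and $i\ge1$,

$$\mathbb E_{\rm samples}\max_\lambda|V_i-V_{i-1}|=O(K^{-1/2}).\tag{4}$$

By Jensen's inequality, it suffices to prove this with all sources other than $q_1,\dots,q_i$ fixed. Also condition on the samples of $q_1,\dots,q_{i-1}$.

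Apply (2) with $Q'=\{q_1,\dots,q_i\}$ to each node of $\Lambda$. The payoff depends on $\lambda$ only through the outputs of the resulting ancestors. These outputs do not depend on $\omega_{Q'}$, and by our ordering they have $O(b^{c(D;q_i)})$ bits in total. As $\lambda$ varies, $g$ therefore ranges over only $L=\exp(O(b^{c(D;q_i)}))$ functions of $\omega_{Q'}$.

By divisibility, $V_{i-1}$ can also be written as an average over $j<t_i$. For each of the $L$ functions, the difference is then an average of $t_i$ independent centred variables in $[-1,1]$. Hoeffding's maximal inequality bounds the expected maximum by $\sqrt{2\ln(2L)/t_i}$. This proves (4).

Choosing $\lambda$ to maximize $V_s(\omega_D,\cdot)$ loses at most $2\max_\lambda|V_s-V_0|$. Averaging over $\omega_D$, some choice of samples loses only $O(K^{-1/2})$.

**The new scheme.** To evaluate $V_s$, it suffices to know $\omega_D$ and, for each $\beta\in\mathcal B$, the list

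$$\big(y_\beta(\omega_{A_\beta\cap D},\omega^j_{A_\beta\setminus D})\big)_j.$$

This list is a function of $\omega_{A_\beta\cap D}$. It needs one entry if $A_\beta\subset D$. Otherwise it needs $t_i$ entries, where $i$ is the largest index with $q_i\in A_\beta$. By (I) and (3), it has $O(b^{c(A_\beta\cap D;r)})$ bits for **every** $r\in D\setminus A_\beta$, and each of these exponents lies in $[1,\kappa]$.

Give each node of $\Lambda$ its own new free children, one of scope $A_\beta\cap D$ for each list. Make the node a gate that evaluates $V_s$ from these children and outputs its own component of the lexicographically first maximizer. Invariant (I) is preserved. Supplying the true lists to all the gates shows that, for some samples, the value drops by at most $O(K^{-1/2})$.

**Termination and cost.** The new free nodes have scopes strictly smaller than $D$, so each scope is eliminated at most once. After at most $2^{|\Omega|}$ steps, no free node remains and the scheme is a strategy. The number of nodes is bounded in terms of $G$. Choose $K$ at each step so that the total loss, before rescaling, is at most $\varepsilon$.

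Each step uses $O(b^{\kappa-1})$ samples of $O(b)$ bits. We can thus enumerate all sample sequences in time $\exp(O(b^\kappa))$. By (I), every gate can be tabulated within the same bound. Evaluate all resulting strategies, keep the best, and convert it by Lemma A.1.

If $\kappa=1$, then (3) forces $Q=\emptyset$ at every step. No loss occurs, and the running time is polynomial. ∎

### A.3 Proof of Prop. 4.4: All levels occur

By induction, every leaf $m$ of a $(D;q)$-tree has $D\subseteq I_m$, and some leaf has $q\notin I_m$. If the root is internal with label $r$, one leaf's set therefore contains $q$ but not $r$, and another's contains $r$ but not $q$. Conversely, two incomparable sets give a tree with two leaves. This proves the first statement and the case $k=1$.

For $k\ge2$, take stable roots $q,r_1,\dots,r_{k-1}$, and put $D_j=\{r_1,\dots,r_j\}$. Let the mutable variables have parent sets $I_0=D_{k-1}$ and $I_j=D_{j-1}+q$ for $1\le j<k$. Both conditions hold. We have $c(D_{k-1};q)\ge1$, and (1) gives $c(D_{j-1};q)\ge1+c(D_j;q)$. Hence $\kappa\ge k$.

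Every incomparable pair includes $I_0$. So at each internal node, the two covariates added to $D$ are $q$ and some $r_i$. The subtree receiving $q$ uses only the chain $I_1,\dots,I_{k-1}$, and is therefore a leaf. The other subtree receives a new $r_i$. There are at most $k-1$ internal nodes, so $\kappa\le k$. ∎

## B Lower bounds

We use three published results.

- **Gap 3SAT** (Dinur, 2007). There are $\gamma_0>0$ and a polynomial-time map from 3CNF formulas with $n$ clauses to 3CNF formulas $\psi$ of size $n\operatorname{polylog}n$. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $\gamma_0$ fraction of the clauses of $\psi$.
- **Codes** (Spielman, 1996). There are systematic binary codes of constant rate and constant relative distance $\delta>0$, with linear-size encoding circuits constructible in polynomial time.
- **Proofs of proximity** (Ben-Sasson & Sudan, 2008; Dinur, 2007). A circuit of size $s$ has a uniform polynomial-time verifier that uses $O(\log s)$ coins and makes $O(1)$ nonadaptive queries to an input $w$ and a proof of length $s\operatorname{polylog}s$. A satisfying $w$ has a proof that is always accepted. If $w$ has relative distance more than $\delta/4$ from every satisfying input, every proof is rejected with probability at least $1/2$.

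In all constructions of this section, $Y=0$ and $f$ is the indicator of winning a game. Hence $\mathcal R(f)$ is the value of that game. Unmentioned covariates have one-letter alphabets.

### B.1 Storing a string on a tree

A *protocol* on a $(D;q)$-tree has a context $\sigma$, a query $\tau$, and independent random coin strings, each attached to a stable covariate. Each leaf sends a message. A leaf labelled $m$ sees $\sigma$ and the coins attached to $I_m$. It sees $\tau$ if and only if $q\in I_m$. A verifier sees everything.

**Lemma B.1.** *Fix a tree with $k$ leaves and a constant $p$. Let $x(\sigma,\tau)\in[\ell]^p$ be a list of positions. There is a protocol with $O(\log\ell)$ coins and messages of $\ell^{1/k}\operatorname{polylog}\ell$ bits. Given the positions, its verifier runs in time $\operatorname{poly}(\ell)$, outputs $y\in\{0,1\}^p$, and accepts or rejects. For some constant $C$:*

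1. *For any strings $T_\sigma\in\{0,1\}^\ell$, some strategy is always accepted and gives $y=T_\sigma|_{x(\sigma,\tau)}$.*
2. *For every strategy and every $\sigma$, there is a string $T_\sigma$ such that, for all $\tau$,*
$$\Pr[y\ne T_\sigma|_{x(\sigma,\tau)}]\le C\,\Pr[\text{reject}].$$

*Proof.* We use induction on the tree. A single leaf sends the entire string. It does not see $\tau$, so both properties hold.

Otherwise, let the root have label $r$. Let its $(D+q;r)$-subtree have $k_1$ leaves and its $(D+r;q)$-subtree have $k_2$. Arrange the string, with padding, as a matrix with $\lceil\ell^{k_1/k}\rceil$ rows and $\lceil\ell^{k_2/k}\rceil$ columns. Encode each column. Let the requested positions be $(i_a,j_a)$ for $a\le p$. Attach to $r$ a fresh coin string $\rho$, consisting of a uniform row index $i$ of the encoded matrix and coins for the proximity verifier.

Run two protocols given by induction.

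- The first subtree has context $(\sigma,\tau)$ and query $\rho$. For each $a$, it stores the encoded column $w_a$ with index $j_a$. It also stores a proximity proof that $w_a$ is a codeword whose message bit $i_a$ equals $y_a$, where $y_a:=w_a(i_a)$. Open $w_a(i_a)$, $w_a(i)$, and the proximity queries for both possible values of $y_a$.
- The second subtree has context $(\sigma,\rho)$ and query $\tau$. It stores row $i$ of the encoded matrix. Open its entries $j_a$.

The leaves do see these contexts, because their sets contain $q$ and $r$, respectively. The verifier outputs $(y_a)_a$. It accepts if both protocols accept and the following *outer tests* pass for every $a$: the proximity test for the opened $y_a$, and equality of $w_a(i)$ with row entry $j_a$.

Property 1 is immediate. The two stored strings have lengths $\ell^{k_1/k}\operatorname{polylog}\ell$ and $O(\ell^{k_2/k})$, which gives the size bounds.

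For property 2, fix a strategy and $\sigma$. Let $\xi_1,\xi_2$ be the coins of the two protocols. A subtree may see coins of the other, so we fix those coins before applying induction. We obtain strings $T^1(\tau,\xi_2)$ and $T^2(\rho,\xi_1)$. In the *ideal experiment*, the outer tests and the output use these strings directly. For each $\tau$, let $\pi$ be the real rejection probability. The real and ideal opened bits differ with probability at most $C'\pi$, where $C'$ is the sum of the two inductive constants.

For a column index $j$ and a word $w$, put

$$d_j(w)=\Pr_{\rho,\xi_1}\big[T^2(\rho,\xi_1)(j)\ne w(i)\big].$$

Choose a codeword $w_j^*$ minimizing $d_j$, and let its message be column $j$ of $T_\sigma$. This choice is independent of $\tau$. By the triangle inequality, every other codeword $w'$ has $d_j(w')\ge\delta/2$.

The ideal output depends only on $(\tau,\xi_2)$. Fix values for which some $y_a$ differs from $T_\sigma(i_a,j_a)$. If $w_a$ is more than $\delta/4$ from every codeword whose bit $i_a$ equals $y_a$, the proximity test fails with probability at least $1/2$. Otherwise $w_a$ is within $\delta/4$ of a codeword other than $w^*_{j_a}$. The equality test then fails with probability $d_{j_a}(w_a)\ge\delta/4$.

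The ideal outer tests fail with probability at most $(1+C')\pi$. Hence the real output is wrong with probability at most $C'\pi+(4/\delta)(1+C')\pi$. ∎

### B.2 Proof of Thm. 4.3(2): Optimality of the exponent

Take a gap formula $\psi$ and a $(\emptyset;q)$-tree with $\kappa$ leaves. Apply Lemma B.1 with trivial context. The string is an assignment, $\tau$ is a uniform clause, and the opened positions are its variables.

Let $X_q$ contain $\tau$, and let each stable covariate contain the coins attached to it, ignoring its parents. Let $X_m$ be the tuple of messages of the leaves labelled $m$. Set $f=1$ exactly when the verifier accepts and its output satisfies $\tau$. By (C1), a policy makes each $X_m$ a function of $\boldsymbol x_{I_m}$. Policies therefore give exactly the strategies of the protocol.

If $\psi$ is satisfiable, then $\mathcal R(f)=1$. Otherwise, the string extracted from any strategy violates $\tau$ with probability at least $\gamma_0$. In that event, the game is lost or an opened bit is wrong. Thus $\gamma_0\le(1+C)\Pr[\text{lose}]$, which gives a constant gap.

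The instance is built in time $\exp(n^{1/\kappa}\operatorname{polylog}n)$, and $N$ obeys the same bound. An $\exp(O((\log N)^{\kappa-\eta}))$-time algorithm would solve 3SAT in time $2^{o(n)}$. ∎

### B.3 Proof of Thm. 4.3(3): NP-hardness

**Suppose (C1) fails.** Consider consecutive mutable vertices on a violating path. Some such pair $m,m'$ is joined by a directed path with stable interior and has $q\in I_m\setminus I_{m'}$. Let $X_q$ be a uniform clause of $\psi$. Let $X_m$ name a variable, let the interior of the path copy that name, and let $X_{m'}$ be a bit. The game is won if giving the named variable this bit satisfies the clause.

Since $X_{m'}$ sees only the name, its policy is an assignment. The value is the largest satisfiable fraction of clauses, so it is $1$ or at most $1-\gamma_0$.

**Suppose (C1) holds and (C2) fails for $m,m'$.** The sets $I_m,I_{m'}$ are incomparable, so neither variable is an ancestor of the other. We embed the clause–variable game. One player receives a uniform clause $s$ and the other a uniform variable $t$ in it. They must return a satisfying assignment of $s$ and a consistent value of $t$. Its value is $1$ or at most $1-\gamma_0/3$ (Aaronson et al., 2014, Prop. 11).

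Put $J=I_m\cap I_{m'}$. There is a walk in $H$ from $I_m\setminus J$ to $I_{m'}\setminus J$ whose colliders lie in $J$ and whose non-colliders lie outside $J$ (Shachter, 1998). Take a shortest one. Its interior non-colliders lie outside $I_m\cup I_{m'}$, since otherwise it could be shortened.

Give each occurrence of a vertex its own coordinate in that covariate. We can then define mechanisms as if the walk were a path. Each player sees its own endpoint, all colliders, and no other coordinate.

If there is no collider, let the first endpoint carry $s$ and all other occurrences carry $t$. The first edge realizes the joint law of $(s,t)$ in whichever direction it points, and the other edges copy.

If there are $k\ge1$ colliders, encode the questions in a cyclic group of polynomial size. Each of the $k+1$ segments left by removing the colliders has one source vertex. Let the segments carry independent uniform elements $\mu_0,\dots,\mu_k$. The first collider draws $(s,t)$ and outputs $(\mu_0-s,\mu_1-t)$. Collider $j\ge2$ outputs $\mu_{j-1}-\mu_j$. The vector of colliders is uniform and independent of $(s,t)$. Given this vector, observing $\mu_0$ is equivalent to observing $s$, and observing $\mu_k$ is equivalent to observing $t$.

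In both cases, $f$ can decode the questions and check the answers. The players have only their own questions and independent shared randomness, so the value is unchanged. ∎

## C Proof of Thm. 5.1: Learning

### C.1 Algorithms

For Subset, compute all $2^{|S|}$ stable predictors and estimate their risks to accuracy $\varepsilon/2$.

For Minimax, run projected online gradient descent on $[0,1]^{\mathcal X}$. In round $j$, find a policy that is $\varepsilon/2$-worst for the current predictor $f_j$, and let $L_j(f)$ be the risk under that policy. These losses are convex, with gradient norm at most $2$. After $O(|\mathcal X|/\varepsilon^2)$ rounds, the average regret is at most $\varepsilon/2$ (Zinkevich, 2003). The average predictor $\bar f$ satisfies

$$\mathcal R(\bar f)\le\operatorname{avg}_j\mathcal R(f_j)\le\operatorname{avg}_jL_j(f_j)+\frac\varepsilon2\le\min_f\mathcal R(f)+\varepsilon.$$

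With a constant rational step size, all iterates have polynomial bit length. We therefore need polynomially many calls to Alg. 1, on instances of size $N^{O(1)}$.

### C.2 Hardness of subset selection

Take a hard instance from Appx. B, with winning indicator $W$ and value $v$, where $v=1$ or $v\le1-\gamma$. In each construction, $W$ depends only on the mutable variables and their parents, so the readout $X_*$ can compute it. By acyclicity, $X_*$ has no mutable descendant, so none of the constructions uses it.

Append a bit $B$ to a mutable child of $Y$. Make $Y$ an independent Bernoulli variable. Let $X_*$ equal $Y$ unless it is erased to the symbol "?". Given $Y=y$, the erasure probability is $\alpha_y$ if $B=0$ and $\beta_yW$ if $B=1$. All other stable mechanisms ignore $Y$, $B$ and $X_*$.

For a policy, put $u_y=\Pr[B=0\mid y]$ and $w_y=\Pr[B=1,W=1\mid y]$. Then

$$u_y+w_y\le1,\qquad w_y\le v.\tag{5}$$

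For the second inequality, substitute $Y=y$ and $B=1$ into the arguments of all intervention functions. This gives a policy for the original game, whose run agrees with the new run whenever $B=1$.

Choose $\Pr[Y=1]=1/4$, $(\alpha_0,\alpha_1)=(1/3,1)$ and $\beta_0=\beta_1=(8+\gamma)/9$. Under $do(\boldsymbol x_M)$, the other stable covariates are independent of $Y$. A subset omitting $X_*$ therefore predicts $1/4$ and has risk $12/64$. A subset containing $X_*$ predicts perfectly when there is no erasure. On erasure, it predicts $1/2$ if $B=0$ and $1/4$ if $B=1$. Its risk is

$$\frac1{64}\Big(4u_0+\frac{8+\gamma}{3}w_0+4u_1+(8+\gamma)w_1\Big).$$

If $v=1$, a winning policy with $B=Y$ gives $(12+\gamma)/64$. If $v\le1-\gamma$, then (5) bounds the risk by $(12-3\gamma)/64$. For $\varepsilon<\gamma/64$, an $\varepsilon$-optimal subset thus contains $X_*$ exactly in the second case.

### C.3 Hardness of unrestricted minimax prediction

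We first add idle rounds, using a blank symbol in the question and answer alphabets.

- In Appx. B.3, replace the clause, or both questions, by blanks with probability $3/4$. These rounds are *idle* and are automatically won.
- In Appx. B.2, independently blank each stable covariate used by the tree with probability $1/2$; there are at least two of them. A round is won if any is blank, and is *idle* if all are.

Blank answers lose on rounds that are not automatically won. The new value $v$ is $1$ or lies in $[3/4,1-\gamma']$, for a constant $\gamma'>0$. Idle rounds have constant probability $p_0>0$. Some optimal policy gives only blank answers on them. Under that policy, the conditional law of the covariates on idle rounds is known without solving the game.

Apply the construction of Appx. C.2, placing $B$ at a mutable variable whose only parent is $Y$. That variable is unused in the game. Choose $\Pr[Y=1]=1/2$, $(\alpha_0,\alpha_1)=(1,1/4)$ and $(\beta_0,\beta_1)=(1/4,1)$. Put

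$$t=\frac{2\sqrt v-1}{3},\qquad s=\frac{2t}{\sqrt v},\qquad\theta=\frac t{1-t}\in\Big(\frac14,\frac12\Big].$$

Let $g$ predict $X_*$ when there is no erasure. On erasure, let it predict $t$ if $B=0$ and $s$ if $B=1$. Direct substitution gives

$$\alpha_0t^2=v\beta_0s^2,\qquad\alpha_1(1-t)^2=v\beta_1(1-s)^2.\tag{6}$$

Under any policy, $B$ is a function of $Y$. By (5) and (6), $\mathcal R(g)\le R_0:=\frac12\big(t^2+\frac14(1-t)^2\big)$.

Let $e$ be the environment that plays the optimal policy above, ignoring $Y$ and $B$, and draws $B$ with

$$\Pr[B=0\mid Y=0]=\frac{1-\theta}{3\theta}\in\Big[\frac13,1\Big),\qquad\Pr[B=0\mid Y=1]=\frac{4(1-\theta)}3\in\Big[\frac23,1\Big).$$

On erasure, the posterior odds of $Y=1$ are $\theta$ if $B=0$, and $4\theta=s/(1-s)$ if $B=1$. Thus $g=\mathbb E_e[Y\mid\mathbf X]$, and by (6) its risk in $e$ is $R_0$. Any $\varepsilon$-minimax predictor $f$ therefore satisfies

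$$\mathbb E_e(f-g)^2=\mathbb E_e(Y-f)^2-R_0\le\varepsilon.$$

The event $F=\{\text{idle},\,B=0,\,X_*=\,?\}$ has probability at least $p_0/6$ in $e$, so

$$\big|\mathbb E_e[f\mid F]-t\big|\le\sqrt{6\varepsilon/p_0}.$$

The law of $\mathbf X$ given $F$ is known, so this conditional mean is computable from the table of $f$ in polynomial time. Finally, $t=1/3$ if $v=1$, while $t\le(1-\gamma')/3$ otherwise. For a small constant $\varepsilon$, the predictor therefore decides the gap problem.

Both reductions increase $N$ only polynomially, so the lower bounds of Thm. 4.3 transfer. ∎
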